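# Replacing feedback by feedforward: a trichotomy for stable analytic systems near a steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an irreducible analytic system with $n$ variables, resting at an exponentially stable steady state. We ask how many nodes a feedforward network needs in order to reproduce its response to within $\varepsilon$, for all times and all inputs below a fixed small amplitude. The networks are subject to fixed analyticity and stability bounds. There are exactly three possibilities: $\lfloor 3n/2\rfloor$ nodes reproduce the response exactly, or the number of nodes is of order $\log\log(1/\varepsilon)$, or it is of order $\log(1/\varepsilon)$. Two conditions on the accessibility Lie algebra decide which case occurs. We also give a normal form for the systems of the first kind.

## 1 Introduction

Cells adapt to sustained stimuli by means of two kinds of circuits, integral feedback loops and incoherent feedforward loops. The wiring of a pathway is harder to observe than its response, so one would like to know how far the response reveals the presence of feedback. Several useful signatures are known, such as period skipping under pulsed stimulation [1, 2]. Each excludes some class of models.

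The starting point for this work is the comparison of the two architectures by Shoval, Alon and Sontag [3, Section 6]. They recast feedforward circuits as integral feedback systems, observe that systems obtained in this way have only real eigenvalues, and leave the relative merits of the architectures as a question for further research. We take up the input/output side of that question. Which responses require feedback, if a feedforward competitor may use any number of hidden variables? And when feedback is required, how many variables does a close imitation cost?

We answer both questions for all irreducible analytic systems, in any dimension, for inputs in a fixed neighborhood of a background at which the steady state is exponentially stable. Costs are measured among networks that obey fixed analyticity and stability bounds. There are three classes of systems, and all three occur among the examples of [3]. For instance, the overdamped nonlinear fold-change detectors of that paper pass the eigenvalue test. Yet no smooth feedforward network of any size has their response, and the best error with $N$ nodes is doubly exponentially small in $N$.

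Earlier work treats parts of the problem. Equivalence to feedforward form, without additional variables, is studied in [4]. Krener [5] decomposed systems with finite-dimensional Lie algebras into cascades, and Fliess [6] related cascades to invariant foliations. Approximation without nonlinear feedback goes back to [7], and the cost of using only real poles in linear models is studied in [8]. Closest to our rates, Heo et al. [9] show that $k$ abelian layers approximate a state-affine system to order $2^k$ on short time intervals. They count layers, which may be very wide. Here we count scalar variables, allow general nonlinearities and infinite time, and prove matching lower bounds.

Several tools are borrowed. Lemma 4.3 is a version of the Wei–Norman method [10]. The identity of degree five for vector fields on a line is classical [11]. Cartan's classification was used by Casale [12] to prove that a differential equation cannot be reduced to simpler ones. Newton iteration in a moving frame comes from KAM theory [13].

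Section 2 gives the definitions and the main theorems, and Section 3 applies them to examples. Section 4 decomposes a system into blocks and removes feedback exactly where this is possible. Sections 5 and 6 prove the upper and lower bounds. Section 7 completes the proofs.

## 2 Notations, definitions, and statement of main theorems

We consider systems
$$\dot z=F(z,u),\qquad y=h(z),\qquad z(0)=0, \tag{1}$$
with $z\in\mathbb R^n$ and with inputs and outputs of any finite dimension. The maps $F$ and $h$ are real-analytic near the origin in all their arguments. Variables are measured from a pre-adapted state, so $F(0,0)=0$. Write $F_u=F(\cdot,u)$, $X=F_0$ and $A=DX(0)$. The system is *stable* if all eigenvalues of $A$ have negative real part. Inputs are piecewise continuous with $|u(t)|\le\delta$, where $\delta>0$ is small and fixed. Unless stated otherwise, we use the maximum norm and its operator norm.

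Vector fields act on functions by differentiation, and $[Y,Z]=DZ\,Y-DY\,Z$. A *word* $w=u_1\cdots u_\ell$ of input values acts as the operator $F_{u_1}\cdots F_{u_\ell}$. In terms of the *pulse map* $\Gamma_{w,t}=\exp(t_\ell F_{u_\ell})\circ\dots\circ\exp(t_1F_{u_1})$,
$$(w\varphi)(z)=\partial_{t_1}\cdots\partial_{t_\ell}\,\varphi(\Gamma_{w,t}(z))\big|_{t=0}. \tag{2}$$
In particular, the response determines all the vectors $(wh)(0)$.

A *Lie polynomial* is a linear combination of iterated commutators of letters. It is a combination of words, and it acts as a vector field. These vector fields form the accessibility Lie algebra $\mathcal F_{LA}$. We call (1) *irreducible* if both rank conditions hold at $0$: the values of $\mathcal F_{LA}$ span $\mathbb R^n$, and the differentials of the functions $wh_i$ span its dual.

### 2.1 Feedforward networks

A *feedforward network* with $N$ nodes is a system
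$$\dot x_i=\tilde F_i(x_1,\dots,x_i,u)\quad(i=1,\dots,N),\qquad y=\tilde h(x).$$
Each node may depend on itself, on the input and on earlier nodes. Tildes mark objects belonging to a network. To count nodes, we fix bounds on what a single node can do.

**Definition 2.1** A network is *$M$-regular*, where $M\ge1$, if:

1. $\tilde F$ is continuous and, for each $|u|\le\delta$, the maps $\tilde F_u$ and $\tilde h$ extend holomorphically to the unit polydisc of $\mathbb C^N$, with norm at most $M$;
2. $\tilde F(0,0)=0$, and $J=D\tilde F_0(0)$ satisfies $\|e^{tJ}\|\le Me^{-t/M}$ for $t\ge0$.

We denote by $N(\varepsilon)$ the least number of nodes of an $M$-regular network which, started at $0$, stays in the unit cube and has output within $\varepsilon$ of that of (1), for all inputs and all $t\geq0$. □

Every stable analytic network is $M$-regular for small $\delta$ and large $M$, after multiplying its state by a constant. The definition asks that these constants stay fixed as $\varepsilon\to0$.

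### 2.2 Two conditions on the accessibility Lie algebra

Let $\mathcal L$ be the Lie algebra of analytic germs at $0$ that agree to each finite order with some element of $\mathcal F_{LA}$. Taylor coefficients of brackets are analytic in the input values, so $\mathcal L$ does not depend on $\delta$. Put
$$\mathcal L_0=\{Y\in\mathcal L: Y(0)=0\},\qquad \mathfrak l=\{DY(0):Y\in\mathcal L_0\}.$$
Then $\mathfrak l$ is a Lie algebra of matrices containing $A$. If $W\in\mathcal L_0$ and $Q=DW(0)$, then
$$[Y,W](0)=QY(0),\qquad\text{and}\qquad D[Y,W](0)=Q\,DY(0)-DY(0)\,Q\ \text{ if }Y(0)=0. \tag{3}$$

In any Lie algebra $\mathfrak g$, define
$$\mathrm{St}(a_1,a_2,a_3,a_4;b)=\sum_{\sigma\in S_4}\operatorname{sgn}(\sigma)\,[a_{\sigma1},[a_{\sigma2},[a_{\sigma3},[a_{\sigma4},b]]]].$$
Let $\mathfrak g^{\langle0\rangle}=\mathfrak g$, and let $\mathfrak g^{\langle j+1\rangle}$ be spanned by the values of $\mathrm{St}$ on $\mathfrak g^{\langle j\rangle}$. These subspaces are ideals. The equation $\mathfrak g^{\langle j\rangle}=0$ is a multilinear identity, so it holds for $\mathcal L$ if and only if it holds for $\mathcal F_{LA}$.

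**Definition 2.2** The system satisfies

- **(R)** if every matrix in some neighborhood of $A$ in $\mathfrak l$ has only real eigenvalues;
- **(S)** if $\mathcal L^{\langle j\rangle}=0$ for some $j$. □

Condition (R) holds when $A$ has distinct real eigenvalues, and fails when $A$ has a nonreal one. Condition (S) is a weak form of solvability.

### 2.3 Statement of main theorems

**Theorem 1** *Let (1) be analytic, stable and irreducible. There are $\delta_0>0$ and $M_0$ such that the following holds for each fixed $0<\delta\le\delta_0$ and $M\ge M_0$.*

- *(I) If (R) and (S) hold, then $N(\varepsilon)\le N(0)\le\lfloor3n/2\rfloor$.*
- *(II) If (R) holds and (S) fails, then $N(\varepsilon)\asymp\log\log(1/\varepsilon)$ as $\varepsilon\to0$.*
- *(III) If (R) fails, then $N(\varepsilon)\asymp\log(1/\varepsilon)$ as $\varepsilon\to0$.*

Here $\asymp$ means upper and lower bounds with positive constants that depend on the system, $\delta$ and $M$.

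The loops allowed in class I can be listed. A *cascade* is a system divided into blocks, each depending only on itself, on earlier blocks and on the input. An *$\mathfrak{sl}_2$ block* has the form
$$\dot v=\Big(aI+\sum_{j=1}^k\rho_j(Q_j)\Big)v+b,\qquad v\in\mathbb R^d. \tag{4}$$
Here $\mathbb R^d$ is a tensor product of $k$ nontrivial irreducible representations of $\mathfrak{sl}_2(\mathbb R)$, and $\rho_j$ is the action on the $j$th factor. The scalar $a$, the vector $b$ and the traceless $2\times2$ matrices $Q_j$ are analytic functions of the input and the earlier blocks. Each $Q_j$ has distinct real eigenvalues at the origin. The simplest case is a two-variable linear loop with modulated coefficients.

**Theorem 2** *For an analytic, stable and irreducible system, the following are equivalent.*

- *(a) Some stable analytic feedforward network has the same response to all sufficiently small inputs.*
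- *(b) Some such network has at most $\lfloor3n/2\rfloor$ nodes.*
- *(c) Conditions (R) and (S) hold.*
- *(d) In suitable local analytic coordinates, the system is a cascade of scalar blocks and $\mathfrak{sl}_2$ blocks.*

*The bound in (b) is optimal for every $n$. If (S) fails, then no $C^\infty$ feedforward network has the same response, even on a short time interval and with no assumption of stability.*

## 3 Examples of classifying circuits using the main theorems

We first record where $\mathrm{St}$ vanishes.

**Lemma 3.1** (a) The Lie algebra $\mathfrak g$ of a smooth feedforward network with $N$ nodes satisfies $\mathfrak g^{\langle N\rangle}=0$.

(b) $\mathrm{St}$ does not vanish identically on the polynomial divergence-free fields in the plane, nor on any complex simple Lie algebra of rank at least two.

*Proof.* (a) For vector fields on a line, each term of $\mathrm{St}$ contains four derivatives in total. A term survives alternation only if $a_1,\dots,a_4$ are differentiated to distinct orders, which takes at least six. So $\mathrm{St}=0$ on the line.

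Now take triangular fields whose first $j$ components vanish. Component $j+1$ of their brackets is computed on the $x_{j+1}$-line, with $x_1,\dots,x_j$ as parameters. By induction, the first $j$ components vanish on $\mathfrak g^{\langle j\rangle}$.

(b) Write $\{a,b\}=\operatorname{ad}a\operatorname{ad}b+\operatorname{ad}b\operatorname{ad}a$. If $[H_1,H_2]=0$, grouping the 24 terms gives
$$\mathrm{St}(H_1,H_2,a,b;\cdot)=\{[H_1,b],[H_2,a]\}-\{[H_1,a],[H_2,b]\}.$$
In the plane take $H_i=\partial_i$, $a=x_1\partial_2$ and $b=x_2\partial_1$. This operator sends $x_1^2\partial_1-2x_1x_2\partial_2$ to $4\partial_2$. In a simple algebra take root vectors $a,b$ for two adjacent simple roots, and Cartan elements $H_1,H_2$ dual to those roots. The operator sends $H_1$ to $-[a,b]\ne0$. ∎

**Linear integral feedback.** Consider $\dot x=\alpha(y-y_0)$, $\dot y=\beta u-\mu x-\gamma y$, with positive constants and output $y$. Here $\mathcal L$ is spanned by $X$ and the constant fields. It is solvable, so (S) holds, and $\mathfrak l=\mathbb RA$. The system is in class I if $\gamma^2\ge4\alpha\mu$, and in class III otherwise.

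**Nonlinear integral feedback.** Both fold-change detectors of [3, Fig. 1(c,d)] become
$$\dot\zeta=-\alpha(y-y_0),\qquad \dot y=\beta ue^\zeta-\gamma y$$
in the coordinate $\zeta=\mp\ln x$. Take $y_0>0$ and any positive background. The span of the fields $F_u$ contains $f=-\alpha(y-y_0)\partial_\zeta-\gamma y\partial_y$ and $g=e^\zeta\partial_y$. The functions $y$ and $gy=e^\zeta$ give observability.

For $H_\varphi=\varphi_\zeta\partial_y-\varphi_y\partial_\zeta$ we have
$$g=H_{e^\zeta},\qquad [f,H_\varphi]=H_{f\varphi+\gamma\varphi},\qquad [g,H_\varphi]=H_{e^\zeta\varphi_y}.$$
Bracketing with $f$ raises the degree in $y$ by one, and so produces $\varphi=e^\zeta q(y)$ for every polynomial $q$. Bracketing with $g$ then produces $e^{k\zeta}q(y)$ for all $k\ge1$. Combinations of these functions have arbitrary jets, so $\mathcal L$ contains every divergence-free germ.

The polynomial divergence-free fields form a simple algebra $\mathfrak s$. Lemma 3.1(b) gives $\mathfrak s^{\langle1\rangle}=\mathfrak s$, and hence (S) fails. Also $\mathfrak l=\mathfrak{gl}_2$, since $\operatorname{tr}A\neq0$. The characteristic polynomial of $A$ is $s^2+\gamma s+\alpha\gamma y_0$. So these systems are in class II if $\gamma>4\alpha y_0$, and in class III if $\gamma\le4\alpha y_0$. At critical damping the eigenvalues are real, and the cost is nevertheless logarithmic.

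**Modulated linear loops.** Let $\dot z=(A+U)z+b$ and $y=z$. The inputs are the matrix $U$ and the vector $b$, and $A$ is diagonal with distinct negative entries. Then (R) holds, and $\mathcal L$ consists of all affine fields. For $n=2$, condition (S) holds because $\mathfrak{sl}_2$ is an algebra of vector fields on a line. For $n\ge3$ it fails by Lemma 3.1(b). Thus the two-variable loop is in class I, and all larger ones are in class II.

**Lemma 3.2** For each $n$ there is a system in class I whose response needs $\lfloor3n/2\rfloor$ feedforward nodes.

*Proof.* Take $k=\lfloor n/2\rfloor$ independent copies of the two-variable modulated loop, and one scalar copy if $n$ is odd. Suppose that a network with $N$ nodes has the same response. Let $\mathfrak k$ consist of the Lie polynomials $\xi$ with $\tilde\xi(0)=0$. It has codimension at most $N$.

For $\xi\in\mathfrak k$, (2) gives $(\xi wh)(0)=0$ for all $w$, so $\xi(0)=0$. Hence $\tilde\eta(0)\mapsto\eta(0)$ is a well-defined linear map from a subspace of $\mathbb R^N$ onto $\mathbb R^n$. Evaluating $[\eta,\xi]$ at $0$ shows that this subspace is invariant under the triangular matrix $D\tilde\xi(0)$, and that the map intertwines $D\tilde\xi(0)$ with $D\xi(0)$.

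So the matrices $D\xi(0)$, $\xi\in\mathfrak k$, form a solvable subalgebra of $\mathfrak l$. Its projection to each of the $k$ factors $\mathfrak{gl}_2$ is proper, so it has codimension at least $k$. Therefore $N\ge n+k$. ∎

## 4 Details: cascades and exact removal of feedback

From now on, (1) is analytic, stable and irreducible.

### 4.1 Reading vector fields from the response

**Lemma 4.1** Every linear functional of a finite jet of $Y$ at $0$ is a finite linear combination of the functionals $Y\mapsto(w'Ywh_i)(0)$. Consequently, if a smooth feedforward network has the same response as (1) for short times, then (S) holds.

*Proof.* The formal vector fields are the algebraic dual of the space of finite-jet functionals. So it suffices to show that a formal field $Y$ killed by all the listed functionals is zero.

Suppose that a formal series $\varphi$ has a nonzero lowest term, of degree $k$. By accessibility, some product of $k$ elements of $\mathcal F_{LA}$ takes it to a series that is nonzero at $0$. Hence $Y(wh_i)=0$ for all $w$ and $i$. Observability gives $Y=0$.

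For the last statement, let $\xi$ lie in the $N$th term of the $\mathrm{St}$-series of the free Lie algebra. Then $\tilde\xi=0$ by Lemma 3.1(a), and (2) gives $(w'\xi wh)(0)=0$ for all words. Thus $\mathcal F_{LA}^{\langle N\rangle}=0$. ∎

### 4.2 A consequence of condition (R)

Assume (R). Then $\operatorname{ad}A$ has real eigenvalues on $\mathfrak l$. Let $\mathfrak l^\mu$ be its generalized eigenspaces, and let $\mathfrak q=\bigoplus_{\mu\ge0}\mathfrak l^\mu$. This is a subalgebra containing $A$.

**Lemma 4.2** Under (R), the matrices in $\mathfrak q$ are simultaneously triangular in some real basis.

*Proof.* If $V_\lambda$ are the generalized eigenspaces of $A$, then $\mathfrak l^\mu V_\lambda\subset V_{\lambda+\mu}$. So it suffices to show that each irreducible $\mathfrak l^0$-subquotient $V$ of $V_\lambda$ has dimension one.

The image $\mathfrak g$ of $\mathfrak l^0$ in $\mathfrak{gl}(V)$ is reductive, and its center consists of semisimple matrices. Write $A|_V=c+e$, with $c$ central and $e\in[\mathfrak g,\mathfrak g]$. Since $\operatorname{ad}e$ is nilpotent, so is $e$, and therefore $c=\lambda I$.

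If $e\ne0$, the Jacobson–Morozov theorem gives an $\mathfrak{sl}_2$-triple $(e,[e,f],f)$ in $\mathfrak g$. Then $e-sf$ has nonreal eigenvalues for all $s>0$. Lifting $f$ to $\mathfrak l^0$ contradicts (R).

So $A|_V=\lambda I$, and (R) forces every element of $\mathfrak g$ to have real eigenvalues. A nonzero real semisimple Lie algebra has elements with nonreal adjoint eigenvalues. Hence $\mathfrak g$ is commutative, and it has a common real eigenvector. ∎

### 4.3 Splitting off a block

Call a subalgebra of $\mathcal L$ *admissible* if it contains $X$ and every element of $\mathcal L$ with zero 1-jet. It has finite codimension. Among analytic germs, it is closed under convergence of Taylor coefficients.

Let $\mathfrak b\subset\mathfrak a$ be admissible, and let $Y_1,\dots,Y_d\in\mathfrak a$ give a basis of $\mathfrak a/\mathfrak b$. For small $v\in\mathbb R^d$ put
$$Y_v=\sum v_jY_j,\qquad g_v=\exp(Y_v),\qquad \theta_j(v)=(Dg_v)^{-1}\partial_{v_j}g_v.$$

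**Lemma 4.3** Let $W(p)\in\mathfrak a$ be jointly analytic in the state and a parameter $p$, with $W(0)=X$. Near the origin there is a unique analytic $c(v,p)\in\mathbb R^d$ such that
$$W'(v,p):=g_v^*W(p)-\sum_jc_j(v,p)\,\theta_j(v)\ \in\mathfrak b. \tag{5}$$
It has the following properties.

1. $c(0,0)=0$ and $W'(0,0)=X$.
2. If $\dot v=c(v,p(t))$ and $\dot\zeta=W'(v,p(t))(\zeta)$, then $z=g_v(\zeta)$ solves $\dot z=W(p(t))(z)$.
3. Let $B(v,p)$ be the map $Y\mapsto[Y,W'(v,p)]$ on $\mathfrak a/\mathfrak b$. There is an analytic matrix $E(v)$, with $E(0)=I$, such that
$$(D_vc)\,E-DE[c]=EB, \tag{6}$$
where $DE[c]$ is the derivative of $E$ in the direction $c$.

*Proof.* The series
$$g_v^*W=\sum_k\frac{(\operatorname{ad}Y_v)^kW}{k!},\qquad \theta_j=\sum_k\frac{(\operatorname{ad}Y_v)^kY_j}{(k+1)!}$$
converge uniformly on a complex neighborhood of $0$, for small $v$ and $p$. So both sums lie in $\mathfrak a$. The matrix $\Theta(v)$ with columns $\theta_j(v)\bmod\mathfrak b$ is analytic, and $\Theta(0)=I$. This gives $c$ and property 1. Property 2 is the chain rule.

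Write $\partial_k=\partial_{v_k}$. We have $\partial_k(g_v^*W)=[\theta_k,g_v^*W]$. Equality of the mixed partial derivatives of $g_v$ gives $\partial_k\theta_j-\partial_j\theta_k=[\theta_k,\theta_j]$. Differentiating (5), we obtain
$$0\equiv[\theta_k,W']-\sum_j(\partial_kc_j)\theta_j-\sum_jc_j\,\partial_j\theta_k\pmod{\mathfrak b}.$$
That is, $B\Theta=\Theta\,D_vc+D\Theta[c]$. Take $E=\Theta^{-1}$. ∎

### 4.4 Indecomposable blocks

Fix a chain of subalgebras $\mathcal L=\mathfrak a_0\supset\dots\supset\mathfrak a_r=\mathcal L_0$ that cannot be refined. Apply Lemma 4.3 at each step, starting from $W=F_u$ and passing $W'$ on to the next step. We obtain a cascade
$$\dot v^i=c^i(v^1,\dots,v^i,u),\qquad i=1,\dots,r. \tag{7}$$
The last $W'$ vanishes at $0$. Hence $z=g^1_{v^1}\circ\dots\circ g^r_{v^r}(0)$ maps solutions of (7) to solutions of (1). The columns of its derivative at $0$ are the values of the chosen fields, which form a basis. So (7) is the system (1) in new coordinates.

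Consider one step $\mathfrak a\supset\mathfrak b$, of codimension $d$. Put $\mathfrak b_0=\mathfrak b$ and $\mathfrak b_{k+1}=\{Y\in\mathfrak b_k:[Y,\mathfrak a]\subset\mathfrak b_k\}$. Define
$$P=\varprojlim\mathfrak a/\mathfrak b_k,\qquad P_0=\varprojlim\mathfrak b/\mathfrak b_k,$$
and let $\pi:\mathfrak a\to P$ be the natural homomorphism. We also write $X$ for $\pi(X)$.

By induction, $\mathfrak b_k$ contains every element of $\mathcal L$ with zero $k$-jet. So the image of $Y$ in each $\mathfrak a/\mathfrak b_k$ depends on a finite jet of $Y$, and $\pi(\mathfrak a\cap\mathcal F_{LA})$ is dense in $P$. The subalgebra $P_0$ is maximal, has codimension $d$, and contains no nonzero ideal. Such a pair is called *primitive*.

We use the real version of Cartan's classification.

**Theorem** ([14, 15]) *An infinite-dimensional complete real primitive pair is isomorphic to one of the following algebras of formal vector fields over $\mathbb K=\mathbb R$ or $\mathbb C$, with $P_0$ the fields vanishing at the origin:*

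- *all fields in $\nu\ge1$ variables;*
- *the divergence-free or the Hamiltonian fields in $\nu\ge2$ variables, possibly extended by a real subspace of the $\mathbb K$-multiples of the Euler field;*
- *the contact fields in $\nu\ge3$ variables.*

Each of these is the completion of an algebra graded by degree, weighted in the contact case. Before the Euler field is adjoined, its polynomial fields form a simple graded algebra $\mathfrak s$ [16]. If $\nu\ge2$, then $\mathfrak s$ contains the planar polynomial divergence-free fields or, in the contact case, $\mathfrak{sp}_4$. So $\mathrm{St}\ne0$ on $\mathfrak s$, by Lemma 3.1(b).

We call the block *obstructed* in that case. We also call it obstructed when $P$ is finite-dimensional and has a simple subalgebra $\mathfrak s$ on which $\mathrm{St}\ne0$; we then give $P$ the trivial grading. By Lemma 3.1(b) and complexification, the simple subalgebras of an unobstructed finite-dimensional $P$ can only be $\mathfrak{so}(3)$, $\mathfrak{sl}_2(\mathbb R)$ and $\mathfrak{sl}_2(\mathbb C)$.

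**Lemma 4.4** Assume (R). An unobstructed block with $d\ge2$ is an $\mathfrak{sl}_2$ block, for a suitable choice of the fields $Y_j$.

*Proof.* For $Y\in P_0$, let $\lambda(Y)$ be the map $[\,\cdot\,,Y]$ on $P/P_0$. By (3), the eigenvalues of $\lambda(X)$ are among those of $A$, so they are negative. We claim:

$(*)$ *If $Y\in P_0$ is killed by a power of $\operatorname{ad}X$, then $\lambda(Y)$ has real eigenvalues.*

Indeed, $\lambda(P_0)$ is a quotient of the finite-dimensional space of 1-jets of $\mathfrak b$, compatibly with $\operatorname{ad}X$. So $\lambda(Y)$ comes from a 1-jet killed by a power of $\operatorname{ad}X$. Since $A$ is invertible, (3) shows that this jet has value $0$ and linear part in $\mathfrak l^0$. That linear part induces $\lambda(Y)$ on a subquotient of $\mathbb R^n$, and Lemma 4.2 gives $(*)$.

In particular $(P,P_0)$ is not a pair of complex Lie algebras, because $\lambda(X)$ and $\lambda(iX)=i\lambda(X)$ cannot both have real eigenvalues. The only unobstructed infinite-dimensional pair with $d\ge2$ is that of all fields in one complex variable. So $P$ is finite-dimensional.

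*The algebra $P$ is not semisimple.* Suppose that $P=\bigoplus\mathfrak s_j$ with simple summands, and write $X=\sum X_j$. Let $\mathfrak p$ be the sum of the generalized eigenspaces of $[\,\cdot\,,X]$ for eigenvalues with nonnegative real part. Then $X_j\in\mathfrak p\subset P_0$.

On $P/\mathfrak p$, the map $\operatorname{ad}X_j$ is invertible on the $j$th summand and zero on the others. It preserves $P_0/\mathfrak p$, so $P_0=\bigoplus(P_0\cap\mathfrak s_j)$. Each intersection is proper, so maximality forces $P$ to be simple.

As $\operatorname{ad}X$ has a nonzero real eigenvalue, $P\ne\mathfrak{so}(3)$. In the other two cases $\mathfrak p$ is a Borel subalgebra, which is maximal, so $P_0=\mathfrak p$. Then $d=1$ or the pair is complex, a contradiction.

*The structure of $P$.* There is therefore a nonzero abelian ideal $V$, and $P=P_0+V$ by maximality. Both $P_0\cap V$ and the kernel of the action of $P_0$ on $V$ are ideals of $P$, so both vanish. The action is irreducible, again by maximality. Thus $P_0$ is reductive. By $(*)$ and irreducibility, its center acts by real scalars.

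Let $\mathfrak s$ be a simple ideal of $P_0$. The generalized kernel of $\operatorname{ad}X$ in $\mathfrak s$ is either all of $\mathfrak s$ or a Cartan subalgebra containing the component of $X$. By $(*)$, its elements have real adjoint eigenvalues. This excludes $\mathfrak{so}(3)$ and $\mathfrak{sl}_2(\mathbb C)$. In $\mathfrak{sl}_2(\mathbb R)$, it forces the component of $X$ to have distinct real eigenvalues. Being faithful and irreducible, $V$ is a tensor product as required in (4).

Finally, choose the $Y_j$ so that the $\pi(Y_j)$ form a basis of $V$. Write $\pi(W)=Q+b$, with $Q\in P_0$ and $b\in V$. The two series in Lemma 4.3 give $\pi(\theta_j)=\pi(Y_j)$ and $\pi(g_v^*W)=Q+b+[v,Q]$. Hence $c=\lambda(Q)v+b$, which has the form (4). ∎

### 4.5 Removing the remaining loops

**Lemma 4.5** A stable $n$-dimensional cascade of scalar blocks and $\mathfrak{sl}_2$ blocks has, for small inputs, the response of a stable analytic feedforward network with at most $\lfloor3n/2\rfloor$ nodes.

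*Proof.* Consider a block (4). After a constant change of basis,
$$Q_j=\begin{pmatrix}p_j&q_j\\ s_j&-p_j\end{pmatrix},\qquad p_j>0,\quad q_j=s_j=0\quad\text{at the origin}.$$
Add the $k$ nodes
$$\dot r_j=s_j-2p_jr_j-q_jr_j^2,\qquad r_j(0)=0.$$
Substitute $v=\prod_j\exp\big(r_j\rho_j(E_{21})\big)\,\omega$, where $E_{21}$ is the lower-left matrix unit. The equation for $\omega$ has the form (4), with a new $b$ and with $Q_j$ replaced by
$$\begin{pmatrix}p_j+q_jr_j&q_j\\0&-p_j-q_jr_j\end{pmatrix}.$$
It is triangular in a weight basis ordered by total weight. Later blocks and the output read $v$ as a function of $r$ and $\omega$.

The diagonal entries of the resulting Jacobian are the numbers $-2p_j(0)$ and the eigenvalues of $A$, so the network is stable. Since $d\ge2^k\ge2k$, each block has gained at most $d/2$ nodes. ∎

## 5 Upper bounds

### 5.1 Relaxation

**Proposition 5.1** For small $\delta$ and large $M$, we have $N(\varepsilon)=O(\log(1/\varepsilon))$.

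*Proof.* Use the Euclidean norm $|\cdot|_*$ of a quadratic Lyapunov function for $A$. For large $\mu$, the matrix $I+A/\mu$ has norm less than one. So for small $\delta$ the maps $\Psi(z,u)=z+F(z,u)/\mu$ are $\kappa$-contractions of a small ball into itself, with $\kappa<1$. Put $z^0=0$ and
$$\dot z^{j+1}=\mu\big(\Psi(z^j,u)-z^{j+1}\big),\qquad 0\le j<K,$$
with output $h(z^K)$. This is a feedforward network with $nK$ nodes.

The true state satisfies $\dot z=\mu(\Psi(z,u)-z)$. By variation of constants, all these states stay in the ball, and $\sup_t|z^{j+1}-z|_*\le\kappa\sup_t|z^j-z|_*$. The error is therefore $O(\kappa^K)$.

In the norm $\max_j|z^j|_*$, the Jacobian is $-\mu I$ plus an operator of norm at most $\mu\kappa$. This norm is equivalent to the maximum norm, uniformly in $K$. After a fixed rescaling, the networks are $M$-regular with $M$ independent of $K$. ∎

### 5.2 Newton iteration

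Newton's method requires solving the linearized equation, which has feedback of its own. Under (R) we can enlarge the system so that its linearization is triangular in a moving frame.

**Proposition 5.2** If (R) holds, then $N(\varepsilon)=O(\log\log(1/\varepsilon))$ for small $\delta$ and large $M$.

*Proof.* Apply Lemma 4.3 with $W=F_u$, $\mathfrak a=\mathcal L$ and $\mathfrak b=\{Y\in\mathcal L_0:DY(0)\in\mathfrak q\}$. The system
$$\dot v=c(v,u),\qquad y=h(g_v(0))$$
has the response of (1).

By (3), an element of $\mathfrak b$ with linear part $Q$ acts on $\mathcal L/\mathcal L_0$ by $Q$, and on $\mathcal L_0/\mathfrak b=\mathfrak l/\mathfrak q$ by $\operatorname{ad}Q$. By Lemma 4.2, both actions preserve a full flag. So we may choose the basis $Y_j$ to make every $B(v,u)$ lower triangular. The eigenvalues of $B(0,0)=D_vc(0,0)$ are those of $A$ and the negative eigenvalues of $\operatorname{ad}A$ on $\mathfrak l$. The enlarged system is therefore stable.

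*The network.* Its nodes are the components of $\omega_0,\dots,\omega_{K-1}\in\mathbb R^d$, all starting at $0$. Put $v_0=0$ and $e_0=-c(0,u)$, and define
$$\begin{aligned}
\dot\omega_j&=B(v_j,u)\,\omega_j-E(v_j)^{-1}e_j,\\
v_{j+1}&=v_j+E(v_j)\,\omega_j,\\
e_{j+1}&=DE(v_j)[e_j]\,\omega_j-\big(c(v_{j+1},u)-c(v_j,u)-D_vc(v_j,u)E(v_j)\omega_j\big).
\end{aligned}$$
The output is $h(g_{v_K}(0))$. The quantities $v_j$ and $e_j$ are functions of $u$ and $\omega_0,\dots,\omega_{j-1}$, so the network is feedforward. Differentiating $v_{j+1}$ and using (6) shows, by induction, that
$$\dot v_j=c(v_j,u)+e_j. \tag{8}$$

*Regularity.* Choose a polydisc $|v|\le r$, and a bound on $\delta$, such that all the functions involved are holomorphic near this polydisc. We also require that one quadratic Lyapunov function serves for all the real matrices $B(v,u)$ and $D_vc(v,u)$. There is $C\ge1$ such that, within the polydisc,
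$$|e_0|\le C\delta,\qquad|v_{j+1}-v_j|\le C|\omega_j|,\qquad|e_{j+1}|\le C|\omega_j|\,(|\omega_j|+|e_j|). \tag{9}$$
Choose $\eta$ with $2C\eta\le r$ and $4C\eta\le1$. Put $\eta_j=2^{-j}\eta$, and require $C\delta\le\eta$.

On the complex set where $|\omega_j|\le\eta_j$ for all $j$, induction with (9) gives $|v_j|\le r$ and $|e_j|\le\eta_j$. So in the variables $\omega_j/\eta_j$, the right-hand sides and the output are bounded on the unit polydisc, independently of $K$. At $u=0$ no $e_j$ has a linear term, so the Jacobian is block diagonal with blocks $B(0,0)$. Thus the networks are $M$-regular, uniformly in $K$.

*Accuracy.* Let $a_j=\sup_t|e_j|$ along a trajectory, and suppose that the earlier nodes stay in their ranges. Enlarging $C$ at the outset if necessary, the Lyapunov function gives $\sup_t|\omega_j|\le Ca_j$. If this is less than $\eta_j$, then (9) gives $a_{j+1}\le2C^3a_j^2$.

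Take $\delta$ so small that $q=2C^4\delta<\eta$. By induction, $2C^3a_j\le q^{2^j}<\eta_j$, and every node stays in its range for all time. By (8) and the same Lyapunov function, $\sup_t|v_K-v|=O(a_K)$. So $dK$ nodes give error $O(q^{2^K})$. ∎

## 6 Lower bounds

Fix a small $\delta$ and any $M$. After rescaling $z$ and enlarging $M$, we may suppose that (1) also satisfies the bounds of Definition 2.1. Consider an $M$-regular network with $N$ nodes and error at most $\varepsilon<1$. Constants in this section do not depend on the network, on $N$ or on $\varepsilon$.

We need some estimates, which hold for both systems. On $|x|\le1/2$, Cauchy's inequalities bound the first and second derivatives of the vector fields by $2M$ and $16M$, in any dimension. Choose $T_0$ with $Me^{-T_0/M}=1/8$. By Gronwall's inequality there is $r\in(0,1/6)$, depending only on $M$, with the following property. For $T\in[T_0,T_0+1]$, the zero-input flow $\Phi_T$ is holomorphic on $|x|\le3r$, and $\|D\Phi_T\|\le1/4$ there.

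Choose $\tau>0$ with $M\tau\le r$ and $e^{2M\tau}\le2$. Call a vector of complex times *short* if $\sum|t_i|<\tau$. For short $t$ and $|x|\le2r$, every pulse map $\Gamma_{w,t}(x)$ is holomorphic in $(t,x)$, moves $x$ by at most $r$, and has $x$-derivative of norm at most $2$. Consequently
$$\Phi_T\circ\Gamma_{w,t}\ \text{ maps }\{|x|\le2r\}\text{ into }\{|x|\le r\},\text{ with derivative of norm at most }\tfrac12. \tag{10}$$

### 6.1 Obstructed blocks

For a Lie polynomial $\xi$, let $\|\xi\|$ be the sum of the absolute values of its coefficients as a combination of words. Let $\mathfrak F$ denote the free Lie algebra on the input values.

**Lemma 6.1** Suppose that some block is obstructed. There are a finite-jet functional $\phi$ and Lie polynomials $\xi_j\in\mathfrak F^{\langle j\rangle}$ such that, for all $j$,
$$\phi(\xi_j)=1,\qquad\deg\xi_j\le C5^j,\qquad\log\|\xi_j\|\le C5^j.$$
In particular, (S) fails.

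*Proof.* Let $\mathfrak s\subset P$ be the simple graded subalgebra in the definition, and fix a nonzero homogeneous $e\in\mathfrak s$. By simplicity, $e$ generates $\mathfrak s$ as an ideal, and $\mathfrak s=\mathfrak s^{\langle1\rangle}$. So there are homogeneous $b_1,\dots,b_k\in\mathfrak s$ and a relation
$$e=\Omega(e;b_1,\dots,b_k).$$
Here $\Omega$ is a linear combination of values of $\mathrm{St}$, each of whose five arguments is obtained from $e$ by bracketing with some of the $b_i$. We discard the terms whose degree in the grading differs from that of $e$.

By density, there are Lie polynomials $\xi_0,\beta_1,\dots,\beta_k$ whose vector fields lie in $\mathfrak a$ and whose images in $P$ have lowest terms $e,b_1,\dots,b_k$. Put $\xi_{j+1}=\Omega(\xi_j;\beta_1,\dots,\beta_k)$. Then $\xi_j\in\mathfrak F^{\langle j\rangle}$, and its image has lowest term $e$. Moreover,
$$\deg\xi_{j+1}\le5\deg\xi_j+C,\qquad \|\xi_{j+1}\|\le C\|\xi_j\|^5.$$
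The coefficient of $e$ in $\pi(Y)$, with respect to a homogeneous basis, depends on a finite jet of $Y\in\mathfrak a$. Extend it linearly to all jets of that order to obtain $\phi$. ∎

**Proposition 6.2** If some block is obstructed, then $\log(1/\varepsilon)\le C\,26^N$.

*Proof.* Let $w$ be a word of length $\ell\geq1$, and put
$$G(t)=h(\Gamma_{w,t}(0))-\tilde h(\tilde\Gamma_{w,t}(0)),\qquad \Delta_w=(wh)(0)-(\tilde w\tilde h)(0).$$
For short $t$ we have $|G|\le2M$, and $|G|\le\varepsilon$ if the times are real and nonnegative. The mixed difference
$$\psi(s)=\sum_{I\subset\{1,\dots,\ell\}}(-1)^{\ell-|I|}\,G(s\mathbf 1_I)$$
is holomorphic and bounded by $2^{\ell+1}M$ for $|s|<\tau/\ell$. By (2), $\psi(s)=\Delta_ws^\ell+O(s^{\ell+1})$.

Evaluate at $s=\frac{\tau}{2\ell}\varepsilon^{1/(\ell+1)}$. There $|\psi(s)|\le2^\ell\varepsilon$, and Cauchy's inequalities bound the remainder by $2M\varepsilon$. Hence
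$$|\Delta_w|\le(C\ell)^\ell\,\varepsilon^{1/(\ell+1)}. \tag{11}$$

By Lemma 4.1, $1=\phi(\xi_N)$ is a fixed combination of numbers $(w'\xi_Nwh_i)(0)$. By Lemma 3.1(a), the corresponding numbers for the network vanish. Expand $\xi_N$ into words and apply (11). For some $\ell\le C5^N$ we obtain
$$1\le\exp(C5^N)\,(C\ell)^\ell\,\varepsilon^{1/(\ell+1)}.$$
Taking logarithms gives $\log(1/\varepsilon)\le C(N+1)25^N$, which implies the claim. ∎

### 6.2 Failure of condition (R)

We find a repeated pulse sequence under which the system rotates, which a feedforward network cannot do. Some pulses may have negative duration. Analyticity lets us use them anyway.

**Lemma 6.3** If (R) fails, there are a word $w$, a real short $t^*$ and $T\in[T_0,T_0+1]$ such that $\Phi_T\circ\Gamma_{w,t^*}$ fixes $0$, and its derivative $\Lambda$ there has a nonreal eigenvalue.

*Proof.* Lift each field $Y$ to the field $(Y(z),DY(z)Z)$ on pairs $(z,Z)$ with $Z\in GL_n(\mathbb R)$. Lifting preserves brackets. Let $\mathcal O$ be the orbit of $(0,I)$ under the lifted fields $F_u$.

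We use the theorems of Sussmann, Nagano and Chow [17, 18]. The orbit $\mathcal O$ is an immersed submanifold, whose tangent spaces are spanned by the lifts of $\mathcal F_{LA}$. A smooth map with values in $\mathcal O$ is continuous for its manifold topology. The points $(\Gamma_{w,t}(0),D\Gamma_{w,t}(0))$, with $t$ real and short, form a neighborhood of $(0,I)$ in $\mathcal O$.

Each $Q\in\mathfrak l$ is the linear part of an element of $\mathcal F_{LA}$ that vanishes at $0$. So $(0,e^{-TA}e^{TQ})\in\mathcal O$. For $Q$ close to $A$, this point lies in the neighborhood above for all $T\in[T_0,T_0+1]$.

Choose such a $Q$ with a nonreal eigenvalue. Then choose $T$ so that $e^{TQ}$ has a nonreal eigenvalue, which excludes only finitely many values. The corresponding pulse map gives $\Lambda=e^{TQ}$. ∎

**Proposition 6.4** If (R) fails, then $\log(1/\varepsilon)\le C(N+1)$.

*Proof.* Put $G_t=\Phi_T\circ\Gamma_{w,t}$, with $w$ and $T$ from Lemma 6.3. For fixed words $w',w''$ and integers $a,b\ge0$, consider
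$$h\circ\Gamma_{w'',t''}\circ G_t^{\,b}\circ\Gamma_{w',t'}\circ G_t^{\,a}(0),$$
and subtract the same expression for the network. By (10), the difference is holomorphic and bounded by $2M$ on the convex domain where $t,t',t''$ are short. For real nonnegative times it is a difference of responses, so it is at most $\varepsilon$.

This smallness propagates. Fix a cube of positive times in the domain. The two-constants theorem, applied in one variable at a time, gives a bound by a fixed power of $\varepsilon$ on a polydisc about the center of the cube. The three-circles theorem, along a finite chain of polydiscs, then gives a bound $C\varepsilon^\theta$ on a polydisc about $(t^*,0,0)$. Both $C$ and $\theta>0$ are independent of $a$ and $b$. By Cauchy's inequalities, a bound of the same form holds for the mixed derivative in all components of $t'$ and $t''$ at that point.

Set $t=t^*$, and take a linear combination over $w'$ that forms a Lie polynomial $\xi$. With $x_a=\tilde G_{t^*}^{\,a}(0)$, formula (2) gives
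$$\Big|D(w''h)(0)\,\Lambda^b\,\xi(0)-D(\tilde w''\tilde h)(x_{a+b})\,D\tilde G_{t^*}^{\,b}(x_a)\,\tilde\xi(x_a)\Big|\le C\varepsilon^\theta.$$
By (10), $x_a$ converges to a real fixed point $x_*$ as $a\to\infty$. The matrix $J_*=D\tilde G_{t^*}(x_*)$ is real and triangular, with eigenvalues in $[-\frac12,\frac12]$.

By irreducibility, we can choose $n$ Lie polynomials with independent values and $n$ functions $w''h_i$ with independent differentials. Letting $a\to\infty$ and inverting the two resulting fixed matrices, we find matrices $R_1,R_2$ such that
$$\|\Lambda^b-R_1J_*^{\,b}R_2\|\le C\varepsilon^\theta\qquad\text{for all }b\ge0.$$

Let $\chi$ be the characteristic polynomial of $J_*$. Its coefficients have absolute sum at most $2^N$, and $\chi(J_*)=0$. Its roots are real. For a nonreal eigenvalue $\lambda$ of $\Lambda$, we conclude that
$$|\operatorname{Im}\lambda|^N\le|\chi(\lambda)|\le\|\chi(\Lambda)\|\le2^NC\varepsilon^\theta.$$
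Taking logarithms finishes the proof. ∎

## 7 Proofs of the main theorems

*Proof of Theorem 1.* If (R) fails, Propositions 5.1 and 6.4 give (III). Assume now that (R) holds.

If no block of (7) is obstructed, Lemmas 4.4 and 4.5 give an exact stable network with at most $\lfloor3n/2\rfloor$ nodes. It is $M$-regular after rescaling, and it stays in the unit cube for small $\delta$. By Lemma 4.1, (S) holds.

If some block is obstructed, (S) fails by Lemma 6.1, and Propositions 5.2 and 6.2 give $N(\varepsilon)\asymp\log\log(1/\varepsilon)$.

Thus, under (R), condition (S) holds exactly when no block is obstructed. This proves (I) and (II). ∎

*Proof of Theorem 2.* If (a) holds, then $N(\varepsilon)$ is bounded for small $\delta$ and large $M$, so Theorem 1 gives (c). Under (c) no block is obstructed, and Lemma 4.4 gives (d). Lemma 4.5 shows that (d) implies (b), which contains (a). Optimality is Lemma 3.2, and the last assertion is Lemma 4.1. ∎

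**Remark 7.1** The lower bounds use only small inputs, so they apply with more reason to imitation over a larger input range. The constructions hold for all time, but only for inputs near the background. They use general analytic kinetics, and we make no claim that they can be realized by mass action. □
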